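\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}

\begin{document}

\title{A Positive-Part Approach to Thompson Sampling for\\Combinatorial Linear Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{combinatorial linear semi-bandits (CLS)}, a learner repeatedly plays up to $k$ arms whose mean rewards are linear in observed features.
Takemura and Ito stated a high probability regret bound for \textit{Thompson sampling (TS) with arm-wise randomization}, which samples a separate parameter for every arm.
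We give a short analysis based on one observation: the played set is always overestimated at least as much as the optimal set.
We also show that their theorem is false as stated, because under arbitrary constraints its hidden constant must be exponential in $k$.
Our argument proves the theorem for arbitrary constraints with a constant $e^{O(k)}$, and for matroid constraints, including top-$k$ selection, with a constant independent of $k$.
The algorithm and its parameters are unchanged, and the rate improves by a factor of $\sqrt d$.
The same proof gives their theorem on round-wise randomization in full, and shows that sharing half of the sampling variance among the arms removes the exponential constant.
\end{abstract}

\section{Introduction}

Bandit problems ask a learner to collect rewards from actions whose quality it can discover only by trying them.
In the linear bandit (LB) problem, each action, or arm, has a feature vector, and its mean reward is an unknown linear function of that vector \cite{abbasi11,agrawal13}.
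In the combinatorial linear semi-bandit (CLS) problem, the learner plays a feasible set of at most $k$ arms and sees the reward of each one \cite{qin14,wen15}.

Takemura and Ito \cite{takemura19} noticed that common CLS algorithms tend to fill this set with nearly identical arms.
As a remedy, they proposed Thompson sampling (TS) with \textit{arm-wise randomization}, in which every arm is scored by its own sample.
The usual version, in which one sample scores all arms, is called \textit{round-wise}.
Their main theorem \cite[Theorem~1]{takemura19} bounds the regret of arm-wise TS for arbitrary families of feasible sets.
Its proof stacks the samples into one vector, differentiates a support function, and conditions on the event that this vector is optimistic.

This paper makes two contributions.
The first is a simpler argument.
Let $I$ be the played set and $I^*$ an optimal set, and let $e(J)$ be the sampled score of a set $J$ minus its mean reward.
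The regret $\Delta$ of the round satisfies
\[
  0\le\Delta\le e(I)-e(I^*).
\]
In particular, $e(I^*)\le e(I)$.
Now $e(I^*)$ is a one-dimensional Gaussian.
If its mean is at most one standard deviation below zero, then $-\E[e(I^*)]\le 13\,\E[e(I^*)^+]$, where $z^+=\max(z,0)$.
Hence
\[
  \E[\Delta]\le 14\,\E[e(I)^+].
\]
The right side involves only played arms, so it can be summed as for upper confidence bound (UCB) algorithms.
Under a matroid constraint, the same argument works arm by arm.

The second contribution is a correction.
\textit{Theorem~1 of \cite{takemura19}, read with a hidden constant independent of $k$, is false, so we cannot prove it in that form.}
On a noiseless two-dimensional instance, it promises regret $\tilde O(k^{3/2})$, whereas the regret is $k^2/5$ with probability close to $1/2$.
We determine that the correct constant for arbitrary families is $e^{\Theta(k)}$.
Thus our proof gives the entire theorem when $k$ is fixed, and gives it uniformly in $k$ for matroids.
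The latter case includes the top-$k$ problem that motivated arm-wise randomization.

\section{Related Work}

Frequentist analyses of TS for LB usually begin by showing that the sample is optimistic with constant probability.
A second device then handles the remaining rounds.
Agrawal and Goyal \cite{agrawal13} compare the played arm with the least uncertain unsaturated arm.
They also observe that $\sqrt{\log N}$ can replace $\sqrt d$ when there are $N$ arms, which is the source of our improved rate.
Abeille and Lazaric \cite{abeille17}, whom \cite{takemura19} follows, use the gradient of a support function.
Lee and Oh \cite{lee24} shorten that proof by using Markov's inequality.
Perneczky \textit{et al.} \cite{perneczky26} combine the Cantelli and Gaussian Poincar\'e inequalities.

The arguments closest to ours compare expectations.
Russo \cite{russo19} and Huang \textit{et al.} \cite{huang26} bound pessimism by the expected positive deviation of the sampled optimum from its own mean, and then control this deviation with an independent ghost sample.
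Hamidi and Bayati \cite{hamidi20} define optimism in expectation relative to a baseline built from lower confidence bounds.
The idea of charging pessimism to a positive part is therefore not new.
What we change is the reference point: we measure from the true reward, and $\Delta\ge0$ then transfers the bound to the played set.
No optimism event, comparison arm, baseline, ghost sample or derivative is needed.
Kitamura \textit{et al.} \cite{kitamura26} obtain a UCB-style proof by replacing the perturbation with its absolute value, whereas we analyze TS itself.

Independent sampling is known to be problematic in semi-bandits without features.
Wang and Chen \cite{wang18} obtained gap-dependent bounds with a term exponential in the size of the optimal set, and removed that term for matroids.
Zhang and Combes \cite{zhang21} proved an exponential lower bound for TS with Beta priors on two disjoint sets.
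Our counterexample adapts their construction to the algorithm and parameters of \cite{takemura19}.
Known remedies enlarge the variance \cite{zhang24,huang26} or share a random seed \cite{xiong22,huang26}.
The interpolation in Section~\ref{sec:alg} uses the second idea.

For UCB in CLS, Qin \textit{et al.} \cite{qin14} introduced C${}^2$UCB.
Oetomo \textit{et al.} \cite{oetomo19} corrected its determinant argument, and Lemma~\ref{lem:width} below is a form of that argument.
Takemura \textit{et al.} \cite{takemura21} later sharpened the regret bound of C${}^2$UCB.

\section{Combinatorial Linear Semi-bandit}

\subsection{Problem Setting}

We keep the notation of \cite{takemura19}.
There are $T$ rounds and $N$ arms, and $[N]=\{1,\dots,N\}$.
Round $t$ presents features $x_t(i)\in\mathbb R^d$ for $i\in[N]$, together with a nonempty family $S_t$ of \textit{super arms}.
A super arm is a subset of $[N]$ of size at most $k$.
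The features and the family may depend on the past.
The learner plays $I_t\in S_t$ and receives
\[
  r_t(i)=\mu_t(i)+\eta_t(i),\qquad \mu_t(i)={\theta^*}^\top x_t(i),
\]
for each $i\in I_t$, where $\theta^*$ is unknown.

For $y\in\mathbb R^N$, write $y(I)=\sum_{i\in I}y(i)$.
Let $I_t^*$ maximize $\mu_t(I)$ over $S_t$, with ties broken by a fixed rule.
The regret is
\[
  R(T)=\sum_{t\in[T]}\Delta_t,\qquad \Delta_t=\mu_t(I_t^*)-\mu_t(I_t).
\]
This is the random variable analyzed in the appendix of \cite{takemura19}.

We call $S_t$ \textit{matroidal} if it consists of all bases, or of all independent sets, of a matroid on $[N]$.
Examples are $\{I:|I|=k\}$, $\{I:|I|\le k\}$, and the sets that take a prescribed number of arms from each block of a partition.

\subsection{Assumptions on rewards and features}

We assume $\|x_t(i)\|_2\le1$ and $\|\theta^*\|_2\le S$, where $S>0$.
Each observed noise $\eta$ satisfies $\E[e^{s\eta}\mid\text{past}]\le e^{s^2R^2/2}$ for all real $s$.
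Here the past includes the learner's samples and the noises of the lower-numbered arms played in the same round.
Sub-Gaussian noises that are conditionally independent within a round have this property.
The within-round conditioning is implicit in \cite{takemura19}, since the confidence bound used there requires it.
We state constants for $d\ge2$.
Appendix~\ref{app:remarks} covers $d=1$ and shows that the conditioning cannot be dropped.

As in \cite{takemura19}, $R$ and $S$ are constants, and $\tilde O(\cdot)$ hides factors polylogarithmic in $d$, $T$, $N$, $k$ and $1/\delta$.

\section{Motivating Examples}\label{sec:example}

\subsection{Stagnation of Arm-wise TS on Two Disjoint Super Arms}

Let $d=2$, $N=2k$, $S=1$ and $\theta^*=(4/5,3/5)^\top$.
Divide the arms into sets $A$ and $B$ of size $k$, and let $S_t=\{A,B\}$.
Arms in $A$ have feature $(1,0)^\top$, and arms in $B$ have feature $(0,1)^\top$.
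Rewards are noiseless, so the noise assumption holds for every $R\ge0$.

Suppose that the worse set $B$ is played first.
Its estimated total reward is then of order $k$, while that of $A$ is still zero.
The $k$ independent perturbations on $A$ largely cancel, leaving a total of order $\sqrt k$.
The learner therefore keeps playing $B$.
Theorem~\ref{thm:lower} makes this precise.

\subsection{Failure of Constant-Probability Optimism}

The proof in \cite{takemura19} breaks at its anti-concentration lemma (Lemma~8), which asserts that the stacked sample is optimistic with constant probability.
To see that this fails, take $N=k$, $S_1=\{[k]\}$, $R=0$ and $S=1$, and let every feature equal the unit vector $\theta^*$.
In the first round, the only super arm has mean reward $k$ and a score distributed as $\mathcal N(0,k)$.
The probability of optimism is at most $e^{-k/2}$.
Since this family is matroidal, the original argument does not establish the matroid case either.

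\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:ts} contains both TS algorithms of \cite{takemura19}.
The choice $\rho=0$ is arm-wise TS, and $\rho=1$ is round-wise TS.
For every $\rho$, each $\tilde\theta_t(i)$ has law $\mathcal N(\hat\theta_t,v_t^2V_{t-1}^{-1})$; only the correlation between arms changes.
When $\rho<1$, arms with the same nonzero feature still receive different scores.

\begin{algorithm}[tb]
\caption{TS for CLS with correlation $\rho$}
\label{alg:ts}
\begin{algorithmic}[1]
\Require $\lambda\ge1$, $v_t>0$ and $\rho\in[0,1]$.
\State $V_0\gets\lambda\,\Id$ and $b_0\gets0$.
\For{$t=1,\dots,T$}
\State Receive $x_t(\cdot)$ and $S_t$, and set $\hat\theta_t\gets V_{t-1}^{-1}b_{t-1}$.
\State Draw independent $\xi_0,\dots,\xi_N\sim\mathcal N(0,\Id)$.
\For{$i\in[N]$}
\State $\tilde\theta_t(i)\gets\hat\theta_t+v_tV_{t-1}^{-1/2}(\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i)$.
\State $\hat r_t(i)\gets\tilde\theta_t(i)^\top x_t(i)$.
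\EndFor
\State Play $I_t\in\argmax_{I\in S_t}\hat r_t(I)$.
\State $V_t\gets V_{t-1}+\sum_{i\in I_t}x_t(i)x_t(i)^\top$.
\State $b_t\gets b_{t-1}+\sum_{i\in I_t}r_t(i)x_t(i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The other algorithm of \cite{takemura19}, perturbed C${}^2$UCB (PC${}^2$UCB), instead uses the scores
\[
  \hat r_t(i)=\hat\theta_t^\top x_t(i)+(1+\tilde c_t(i))\,\alpha_t\|x_t(i)\|_{V_{t-1}^{-1}},
\]
where $\tilde c_t(i)$ is uniform on $[0,c]$ and $\|x\|_M=\sqrt{x^\top Mx}$.
The case $c=0$ is C${}^2$UCB.

\section{Regret Analysis}

We state the results here and prove them in the appendix.
Let
\begin{align*}
  \beta_t(\delta)&=R\sqrt{d\log\frac{1+kt/\lambda}{\delta}}+\sqrt\lambda S,\\
  U&=\max(\sqrt d,\sqrt\lambda)\sqrt{dkT\max(1,k/\lambda)}.
\end{align*}
In this notation, Theorems~1 and~2 of \cite{takemura19} assert that, for $\lambda\ge1$,
\begin{equation}\label{eq:claim}
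  R(T)=\tilde O(\sqrt d\,U)
\end{equation}
with probability at least $1-\delta$.
The first concerns arm-wise TS with $v_t=\beta_t(\delta/(4NT))$.
The second concerns round-wise TS with $v_t=\beta_t(\delta/(4T))$.

For a standard normal variable $g$ and $a\ge0$, define
\[
  \psi(a)=\E[(g-a)^+],\qquad C(a)=1+a/\psi(a).
\]
The function $C$ is increasing, with $C(1)<14$, $C(\sqrt2)<41$ and $C(\sqrt k)=e^{O(k)}$.

\begin{theorem}[Regret bound for TS]\label{thm:ts}
Let $\delta\in(0,1)$.
Run Algorithm~\ref{alg:ts} with a fixed nondecreasing sequence $v_t\ge\beta_t(\delta/2)$.
Put $\gamma=v_T(1+\sqrt{2\log(NT)})$ and
\[
  a=\begin{cases}
    1&\text{if all $S_t$ are matroidal},\\
    \bigl(\rho+\frac{1-\rho}{k}\bigr)^{-1/2}&\text{otherwise}.
  \end{cases}
\]
Then, with probability at least $1-\delta$,
\begin{multline*}
  R(T)\le C(a)\gamma\Bigl(\sqrt{dkT(1+k/\lambda)\log(1+kT/\lambda)}\\
  +k\sqrt{2T\log(2/\delta)/\lambda}+1\Bigr).
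\end{multline*}
\end{theorem}

Both choices of $v_t$ in \cite{takemura19} satisfy the hypothesis and give $\gamma=\tilde O(\max(\sqrt d,\sqrt\lambda))$.
Substituting $\rho=0$, $1$ and $1/2$ gives the following.

\begin{corollary}[Regret bounds for the original parameters]\label{cor:ts}
For either choice of $v_t$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Arm-wise TS has regret $\tilde O(U)$ on matroidal families.
\item[(b)] Arm-wise TS has regret $e^{O(k)}\,\tilde O(U)$ on all families.
\item[(c)] Round-wise TS has regret $\tilde O(U)$ on all families.
\item[(d)] TS with $\rho=1/2$ has regret $\tilde O(U)$ on all families.
\end{enumerate}
\end{corollary}

The exponential factor in (b) is necessary.

\begin{theorem}[Lower bound for arm-wise TS]\label{thm:lower}
Fix $R\ge0$ and $\delta=1/4$.
Run arm-wise TS with $v_t=\beta_t(\delta/(4NT))$ on the instance with two super arms in Section~\ref{sec:example}.
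Suppose that either
\begin{enumerate}
\item[(i)] $1\le\lambda\le k$ and $T=k$, or
\item[(ii)] $\lambda=k$ and $T=\lceil e^{c_0k}\rceil$, where $c_0=1/(200(1+R^2))$.
\end{enumerate}
Then $R(T)=kT/5$ with probability at least $1/2-o(1)$ as $k\to\infty$.
\end{theorem}

On this instance $\sqrt d\,U\le3k\sqrt T$, so $kT/5$ exceeds $\sqrt d\,U$ by a factor of at least $\sqrt T/15$.
Case (i) thus contradicts \eqref{eq:claim}, even at $\lambda=k$.
In case (ii), the hidden logarithms are polynomial in $k$, so \eqref{eq:claim} remains false after multiplication by $e^{o(k)}$.

For completeness, we also recover Theorems~3 and~4 of \cite{takemura19}, by the standard UCB argument.

\begin{theorem}[Regret bound for PC${}^2$UCB and C${}^2$UCB]\label{thm:ucb}
If $\lambda\ge1$, $c\ge0$ and $\alpha_t=\beta_t(\delta)$, then PC${}^2$UCB has regret $(2+c)\,\tilde O(U)$ with probability at least $1-\delta$.
\end{theorem}

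\clearpage
\onecolumn
\appendix

\subsection{Preliminary}

\subsubsection{Definitions}
Let $\F_t$ contain everything that precedes the sampling in round $t$, including $x_t(\cdot)$ and $S_t$.
Write $\E_t=\E[\,\cdot\mid\F_t]$.
The \textit{error} and the \textit{width} of an arm are
\[
  e_t(i)=\hat r_t(i)-\mu_t(i),\qquad w_t(i)=\|x_t(i)\|_{V_{t-1}^{-1}}\le1/\sqrt\lambda.
\]
Positive parts of vectors are taken coordinatewise, so $e_t^+(I)=\sum_{i\in I}e_t(i)^+\ge e_t(I)^+$.
Since $I_t^*$ maximizes $\mu_t$ and $I_t$ maximizes $\hat r_t$,
\begin{equation}\label{eq:basic}
  0\le\Delta_t\le e_t(I_t)-e_t(I_t^*).
\end{equation}

Let $\phi$ be the standard normal density.
Then $\psi(a)=\phi(a)-aP(g>a)\le e^{-a^2/2}$.
This formula gives $\psi(1)=0.0833\ldots$ and $\psi(\sqrt2)=0.0355\ldots$.
Also, $\psi(a)\ge\int_0^1s\,\phi(a+s)\,ds\ge\phi(a+1)/2$.
The stated bounds on $C$ follow.

\subsubsection{Known Results}
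We use two standard concentration results, neither of which concerns TS.

\begin{lemma}[Theorem 2 in Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{abbasi11}]\label{lem:conf}
For any learner and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $t\in[T]$ satisfies
\[
  \|\hat\theta_t-\theta^*\|_{V_{t-1}}\le R\sqrt{\log(\det V_{t-1}/\lambda^d)+2\log(1/\delta)}+\sqrt\lambda S.
\]
\end{lemma}
Here the cited theorem is applied to the observations listed one arm at a time, with each round padded to length $k$ by zero vectors.
Since $V_t\preceq(\lambda+kt)\Id$ and $d\ge2$, the right side is at most $\beta_t(\delta)$.

\begin{lemma}[Azuma--Hoeffding inequality; Lemma A.7 in \cite{cesa06}]\label{lem:azuma}
Let $D_t$ be $\F_{t+1}$-measurable with $|D_t|\le b$.
With probability at least $1-\delta$, we have $\sum_{t\in[T]}(D_t-\E_t[D_t])\le b\sqrt{2T\log(1/\delta)}$.
\end{lemma}

\subsection{Lemmas for Bounding $R(T)$}

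The first lemma is the usual potential argument \cite{abbasi11,qin14,oetomo19}, written to cover $\lambda\le k$ and $\lambda\ge k$ together.

\begin{lemma}\label{lem:width}
For any learner, $\sum_{t\in[T]}w_t(I_t)\le\sqrt{dkT(1+k/\lambda)\log(1+kT/\lambda)}$.
\end{lemma}
\begin{proof}
The matrix $M_t=V_{t-1}^{-1/2}(V_t-V_{t-1})V_{t-1}^{-1/2}$ is positive semidefinite, with trace $s_t=\sum_{i\in I_t}w_t(i)^2\le k/\lambda$.
Hence $\det V_t/\det V_{t-1}=\det(\Id+M_t)\ge1+s_t$.
Using $s\le(1+s)\log(1+s)$, we get
\[
  \sum_{t\in[T]}s_t\le(1+k/\lambda)\log\frac{\det V_T}{\det V_0}\le(1+k/\lambda)\,d\log(1+kT/\lambda).
\]
Apply the Cauchy--Schwarz inequality to the at most $kT$ widths.
\end{proof}

The second lemma is needed only for matroidal families.
It is a consequence of the classical fact that the optimal value over a matroid is submodular in the weights (see \cite{murota03}), whose proof we include.

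\begin{lemma}\label{lem:matroid}
If $S_t$ is matroidal, then $e_t^+(I_t^*)\le e_t^+(I_t)$.
\end{lemma}
\begin{proof}
Let $f(y)=\max_{J\in S_t}y(J)$, and drop the index $t$ elsewhere.
If the family consists of bases, add the same large constant to all coordinates of $\mu$ and $\hat r$.
This makes both nonnegative and changes neither $e$ nor the maximizers.
The greedy algorithm \cite{edmonds71} selects a maximal independent subset of each positive level set of $y$, so
\[
  f(y)=\int_0^\infty\rk\{i:y(i)>s\}\,ds,
\]
where $\rk$ is the rank function.
This holds for all $y$ in the case of independent sets, and for $y\ge0$ in the case of bases.

The coordinatewise maximum of $\mu$ and $\hat r$ is $\mu+e^+$, and their minimum is $\hat r-e^+$.
The level sets of these two vectors are the unions and the intersections of those of $\mu$ and $\hat r$.
Integrating $\rk(X\cup Y)+\rk(X\cap Y)\le\rk X+\rk Y$ therefore gives the second inequality in
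\[
  (\mu+e^+)(I^*)+(\hat r-e^+)(I)\le f(\mu+e^+)+f(\hat r-e^+)\le f(\mu)+f(\hat r)=\mu(I^*)+\hat r(I).
\]
Cancel $\mu(I^*)+\hat r(I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ts}}

Write $C=C(a)$, and define the event $G_t=\{\|\hat\theta_t-\theta^*\|_{V_{t-1}}\le v_t\}\in\F_t$.
Given $\F_t$, the set $I_t^*$ is fixed and the vector $e_t$ is Gaussian.
On $G_t$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:arm}
  e_t(i)\text{ has standard deviation }v_tw_t(i)\quad\text{and}\quad|\E_t[e_t(i)]|\le v_tw_t(i).
\end{equation}

\subsubsection{Bounding the Regret of One Round}
We show that, on $G_t$,
\begin{equation}\label{eq:key}
  \E_t[\Delta_t]\le C\,\E_t[e_t^+(I_t)].
\end{equation}
By \eqref{eq:basic}, it suffices to prove $-\E_t[e_t(I_t^*)]\le(C-1)\E_t[e_t^+(I_t)]$.

Let $Z=m+\sigma g$ be any Gaussian variable with $\sigma\ge0$ and $-m\le a\sigma$.
Then $Z^+\ge\sigma(g-a)^+$, so $\E[Z^+]\ge\sigma\psi(a)$ and
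\begin{equation}\label{eq:gauss}
  -\E[Z]\le a\sigma\le(C-1)\,\E[Z^+].
\end{equation}

For matroidal families, \eqref{eq:arm} lets us apply \eqref{eq:gauss} with $a=1$ to each $e_t(i)$.
Summing over $i\in I_t^*$ and using Lemma~\ref{lem:matroid} gives
\[
  -\E_t[e_t(I_t^*)]\le(C-1)\E_t[e_t^+(I_t^*)]\le(C-1)\E_t[e_t^+(I_t)].
\]

For arbitrary families, take $Z=e_t(I_t^*)$ and let $u=\|\sum_{i\in I_t^*}x_t(i)\|_{V_{t-1}^{-1}}$.
On $G_t$, we have $-\E_t[Z]\le v_tu$.
Since $u^2\le k\sum_{i\in I_t^*}w_t(i)^2$, the conditional variance of $Z$ satisfies
\[
  \sigma^2=v_t^2\Bigl(\rho u^2+(1-\rho)\sum_{i\in I_t^*}w_t(i)^2\Bigr)\ge v_t^2u^2/a^2.
\]
Thus \eqref{eq:gauss} applies to $Z$.
By \eqref{eq:basic}, $Z\le e_t(I_t)$, so $Z^+\le e_t^+(I_t)$.
This proves \eqref{eq:key} in both cases.

\subsubsection{Summing over Rounds}
Let $L=\sqrt{2\log(NT)}$, so that $\gamma\ge v_t(1+L)$.
On $G_t$, \eqref{eq:arm} gives
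$\E_t[(e_t(i)-\gamma w_t(i))^+]\le v_tw_t(i)\psi(L)\le\gamma/(NT)$ for each of the $N$ arms.
Therefore
\begin{equation}\label{eq:trunc}
  \E_t[e_t^+(I_t)]\le\gamma\,\E_t[w_t(I_t)]+\gamma/T.
\end{equation}

Define $D_t=\mathbf 1\{G_t\}\,(\Delta_t-C\gamma w_t(I_t))$.
By \eqref{eq:key} and \eqref{eq:trunc}, $\E_t[D_t]\le C\gamma/T$.
We have $\Delta_t\le2kS$, $\gamma\ge\sqrt\lambda S$ and $C\ge2$.
Hence both $\Delta_t$ and $C\gamma w_t(I_t)$ lie in $[0,b]$ for $b=C\gamma k/\sqrt\lambda$, and so $|D_t|\le b$.

Apply Lemmas~\ref{lem:conf} and~\ref{lem:azuma}, each with failure probability $\delta/2$.
With probability at least $1-\delta$, every $G_t$ occurs and
\[
  R(T)-C\gamma\sum_{t\in[T]}w_t(I_t)=\sum_{t\in[T]}D_t\le C\gamma+C\gamma k\sqrt{2T\log(2/\delta)/\lambda}.
\]
Lemma~\ref{lem:width} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Each play of $B$ costs $k/5$.
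By symmetry, $I_1=B$ with probability $1/2$.
Suppose that $t\ge2$ and $I_1=\dots=I_{t-1}=B$.
With $n=k(t-1)\ge\lambda$, we have
\[
  V_{t-1}=\operatorname{diag}(\lambda,\lambda+n),\qquad \hat\theta_t=\Bigl(0,\ \frac35\cdot\frac{n}{\lambda+n}\Bigr)^\top.
\]
Thus $\hat r_t(A)-\hat r_t(B)$ is Gaussian with mean at most $-3k/10$.
Its variance is at most $2kv_T^2/\lambda$, because the $2k$ samples are independent.
It is therefore nonnegative with probability at most $\exp(-9k\lambda/(400v_T^2))$.
A union bound over the first round in which $A$ is played gives
\[
  P\bigl(R(T)=kT/5\bigr)\ge\frac12-T\exp\Bigl(-\frac{k\lambda}{45v_T^2}\Bigr).
\]
Since $\delta/(4NT)=1/(32kT)$, $d=2$ and $S=1$,
\[
  \frac{v_T^2}{\lambda}\le2+\frac{4R^2}{\lambda}\log\bigl(32kT(1+kT/\lambda)\bigr).
\]
In case (i), this bound is $O(\log k)$, so the subtracted term is at most $k\exp(-\Omega(k/\log k))=o(1)$.
In case (ii), the bound tends to $2+8R^2c_0<3$.
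For large $k$, the subtracted term is then at most $Te^{-k/135}$, which is $o(1)$ because $c_0\le1/200$. \qed

\subsection{Proof of Theorem~\ref{thm:ucb}}

On the event of Lemma~\ref{lem:conf}, we have $0\le e_t(i)\le(2+c)\beta_T(\delta)w_t(i)$ for all $t$ and $i$.
By \eqref{eq:basic}, $\Delta_t\le(2+c)\beta_T(\delta)w_t(I_t)$.
Sum over $t$ and apply Lemma~\ref{lem:width}. \qed

\subsection{Remarks on the Assumptions}\label{app:remarks}

\subsubsection{Dimension One}
For $d=1$, the radius in Lemma~\ref{lem:conf} is at most $\beta_t(\delta^2)\le\sqrt2\,\beta_t(\delta)$.
Define $G_t$ with radius $\sqrt2\,v_t$.
Then Theorem~\ref{thm:ts} and its proof hold with $a$ and $\gamma$ multiplied by $\sqrt2$, so Corollary~\ref{cor:ts} is unchanged.
Theorem~\ref{thm:ucb} holds with $\alpha_t=\beta_t(\delta^2)$.

\subsubsection{Very Many Arms}
The round-wise analysis in \cite{takemura19} has no factor $\log N$, and we can avoid it as well.
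When $\rho=1$, all arms satisfy $e_t(i)\le v_tw_t(i)(1+\|\xi_0\|_2)$ on $G_t$.
Take $L=\sqrt d+\sqrt{2\log(2kT)}$.
Integrating the Gaussian bound $P(\|\xi_0\|_2>\sqrt d+s)\le e^{-s^2/2}$ gives $\E[(\|\xi_0\|_2-L)^+]\le1/(kT)$.
Since $|I_t|\le k$, inequality \eqref{eq:trunc} holds with $\gamma=v_T(1+L)$.
The rest of the proof is unchanged, and it yields \eqref{eq:claim} with no dependence on $N$.

\subsubsection{Noise Within a Round}
If each noise is sub-Gaussian only marginally within its round, then \eqref{eq:claim} fails for every $\rho$.
Let $\lambda=R=S=1$, $T=k$, $\delta=1/8$ and $\theta^*=(1/2,0)^\top$.
Let $S_t=\{A,B\}$ as before, but give the arms in $B$ the zero feature.
In each round, use a single uniform random sign as the noise of all arms.
With probability $1/4$, the first round plays $A$ and the sign is negative.
From then until $A$ is played again, $\hat r_t(B)=0$, while $\hat r_t(A)/k$ has mean at most $-1/4$ and variance at most $v_T^2/k$.
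So $A$ is played again with probability at most $T\exp(-k/(32v_T^2))=o(1)$.
The regret is therefore $k(k-1)/2$ with probability at least $1/4-o(1)$, whereas \eqref{eq:claim} would give $\tilde O(k^{3/2})$.

\end{document}
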